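# How Self-Concordant Is a Conditional Random Field? Optimal Constants and Fast Rates from a Single Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast rates for generalized self-concordant losses depend on a set of vectors that controls the third derivative. For a conditional random field whose outputs have $m$ parts, the standard set has radius proportional to $m$, so larger outputs appear to require more observations. We ask how small this set can be. It must dominate the edges of the marginal polytope, which makes the factor $m$ exact for chains, matchings and directed trees. For bases of matroids, the worst factor is $\sqrt m$, up to $\sqrt{\log m}$. For every strongly Rayleigh model, the edges are exactly the optimal set, and the factor is $1$. For these last models, in a well-specified fixed design, we obtain the least-squares rates in the total number of parts, even from a single observed output.

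## 1 Introduction

Generalized self-concordance [2] transfers much of the theory of ridge regression to estimators of the form

$$\widehat\theta_\lambda=\arg\min_{\theta\in\mathcal H}\ \frac1n\sum_{i=1}^n\ell_{z_i}(\theta)+\frac\lambda2\|\theta\|^2,\tag{1}$$

where $\mathcal H$ is a Hilbert space. Marteau-Ferey, Ostrovskii, Bach and Rudi [1] express this property through a set $\varphi(z)\subset\mathcal H$:

$$|\nabla^3\ell_z(\theta)[k,h,h]|\le\sup_{g\in\varphi(z)}|k\cdot g|\ \nabla^2\ell_z(\theta)[h,h]\qquad\text{for all }\theta,k,h.\tag{2}$$

They bound the excess risk by $\mathsf{Bias}_\lambda^2+\mathsf{df}_\lambda/n$, up to constants and logarithms. Neither term involves $\varphi$. The set determines when the bound applies, through the Dikin radius $\mathsf r_\lambda$, which is inversely proportional to its size. Universal constants are obtained under conditions that include

$$\mathsf{Bias}_\lambda\lesssim\mathsf r_\lambda,\qquad n\gtrsim\mathsf{df}_\lambda/\mathsf r_\lambda^2.\tag{3}$$

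For conditional random fields [3] with features $\Phi(x,y)$, the choice in [1] is $\varphi(z)=\{2\Phi(x,y'):y'\in\mathcal Y\}$. When an output has $m$ parts, $\Phi$ is a sum of $m$ vectors. The Hessian is typically of order $m$, so $1/\mathsf r_\lambda^2$ is typically of order $m$ as well. Condition (3) thus asks for more observations as each observation becomes more informative.

We ask what the smallest admissible set $\varphi(z)$ is. The difficulty is that (2) compares a third cumulant with the true variance, at every parameter and in every direction. Constraints on the output can make this variance far smaller than the sum of the variances of the parts, so the usual concentration inequalities for dependent variables do not suffice.

Sec. 2 gives the setting and an informal result. Secs. 3, 4 and 5 then treat increasingly regular models, for which the loss of a factor $m$ is exact, drops to about $\sqrt m$, and disappears. Sec. 6 derives learning rates, and Sec. 7 outlines the proofs, which are given in full in the appendix.

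### 1.1 Related work

**Self-concordance of log-partition functions.** The softmax function is self-concordant for the $\ell_\infty$ norm with a universal constant [4]. For general distributions on the hypercube, the known constant is linear in the dimension [5]. The closest result is due to Jambulapati, Li and Tian [6, Prop. 4], who prove dimension-free Hessian stability of $\eta\mapsto\log\det\sum_ae^{\eta_a}v_av_a^\top$ by a matrix argument. This is the determinantal case of the upper bound in Thm. 4. Stable polynomials form a strictly larger class: some have no power with a determinantal representation [7]. One-dimensional exponential families are studied in [8]. We know of no earlier sublinear bound for general matroids.

**Geometry of polynomials.** We use the theories of stable polynomials [9, 10] and log-concave polynomials [11, 12]. Michelen and Sahasrabudhe [13] bound the cumulants of a single random variable by its variance when its generating function has a zero-free sector; (2) requires two independent directions. Thm. 3 is a discrete relative of the third-moment inequality for log-concave densities used by Bubeck and Eldan [14].

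**Sample-size conditions.** Products of a dimension and a leverage, as in (3), also appear in [15, 16]. Regularity assumptions on the design give conditions linear in the dimension [15, 17], and a dual representation of the logistic likelihood ratio is used in [18]. These works treat scalar outputs. Thm. 6 allows dependent parts and an arbitrary fixed design.

## 2 Main Assumptions and Results

**Assumption 1 (Outputs made of parts).** The output set $\mathcal Y\subset\{0,1\}^N$ has at least two elements, each with exactly $m$ ones. It carries a prior $\mu:\mathcal Y\to(0,\infty)$, and $\Phi(x,y)=\sum_{a=1}^Ny_a\phi_a(x)$ with $\phi_a(x)\in\mathcal H$.

This assumption holds throughout, and $N,m,\mathcal Y,\mu$ may depend on $x$. The loss at $z=(x,y)$ is

$$\ell_z(\theta)=A(\eta_x(\theta))-\eta_x(\theta)\cdot y,\qquad A(\eta)=\log\sum_{y'\in\mathcal Y}\mu(y')e^{\eta\cdot y'},\qquad\eta_x(\theta)=(\theta\cdot\phi_a(x))_{a\le N}.$$

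Let $Y$ have law $\mathbb P_\eta(y)\propto\mu(y)e^{\eta\cdot y}$, and write $\bar h=h\cdot(Y-\mathbb E_\eta Y)$ for $h\in\mathbb R^N$. Then

$$\nabla^2A(\eta)[h,h]=\mathbb E_\eta\bar h^2,\qquad\nabla^3A(\eta)[k,h,h]=\mathbb E_\eta[\bar k\,\bar h^2].$$

We also write $\operatorname{osc}(k)=\max_ak_a-\min_ak_a$ and $Y_S=\sum_{a\in S}Y_a$. The generating polynomial of the prior is $p_\mu(w)=\sum_y\mu(y)\prod_aw_a^{y_a}$.

**Definition 1 (Optimal seminorm, constant, edge seminorm).** Let $\mathsf t_\mu(k)$ be the least $t\ge0$ such that $|\nabla^3A(\eta)[k,h,h]|\le t\,\nabla^2A(\eta)[h,h]$ for all $\eta,h$. Define

$$\mathsf M(\mu)=\sup_{\operatorname{osc}(k)\le1}\mathsf t_\mu(k),\qquad\mathsf{edge}(k)=\max\{|k\cdot(y-y')|:[y,y']\text{ is an edge of }\operatorname{conv}\mathcal Y\}.$$

A set satisfies (2) if $\sup_{g\in\varphi(z)}|v\cdot g|\ge\mathsf t_\mu(\eta_x(v))$ for all $v\in\mathcal H$. When the $\phi_a(x)$ are linearly independent, $\eta_x$ is onto, and this condition is also necessary. In particular, one can always take

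$$\varphi(z)=\{\mathsf M(\mu)\,(\phi_a(x)-\phi_b(x)):a,b\le N\}.\tag{4}$$

If $\|\phi_a(x)\|\le\bar R$, this set has radius at most $2\mathsf M(\mu)\bar R$, against $2m\bar R$ for the standard one. Since (2) concerns only the loss, (4) can be substituted into all the results of [1], including for random designs and misspecified likelihoods.

**Theorem 1 (Three regimes, informal).** *The optimal seminorm always dominates the edge seminorm. The two are equal for stable priors. Their ratio can be of order $\sqrt m$ for matroids. The resulting constants are those of Table 1.*

| Model | $\mathsf M(\mu)$ | Result |
|---|---|---|
| Chains, perfect matchings, directed trees; any prior | $m$ | Cor. 1 |
| Matroid bases; log-concave prior | at most $\frac72\sqrt{m\log 3m}$; can exceed $\frac15\sqrt m$ | Thm. 3, Prop. 1 |
| Stable prior | $1$ | Thm. 4 |

*Table 1: Self-concordance constants for outputs with $m$ parts.*

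## 3 Linear Constants

We begin with bounds that require nothing of the prior. They are proved in Appendix A.

**Theorem 2 (Basic result).** *For every prior and every $k$,*

$$\mathsf{edge}(k)\le\mathsf t_\mu(k)\le\max_{y,y'\in\mathcal Y}k\cdot(y-y').$$

*In particular, $1\le\mathsf M(\mu)\le m$.*

The upper bound is the cumulant argument of [1]. The lower bound shows that it is attained for three common models.

**Corollary 1 (Models with long edges).** *Let $m\ge2$. For every prior, $\mathsf M(\mu)=m$ when $\mathcal Y$ is the set of:*

- *label sequences $(s_0,\dots,s_m)$ over at least two labels, with parts $(j,s_{j-1},s_j)$;*
- *perfect matchings of $K_{m,m}$;*
- *directed spanning trees on $\{0,\dots,m\}$ rooted at $0$.*

## 4 Smaller Constants with Log-Concave Priors

Thm. 2 directs attention to polytopes with short edges. The shortest possible edges exchange one part for another, as happens for the bases of a matroid.

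**Assumption 2 (Log-concave prior).** The polynomial $p_\mu$ and its nonzero partial derivatives of all orders are log-concave on $(0,\infty)^N$.

This holds for the uniform prior on the bases of every matroid [11, 12], for instance on the forests with $m$ edges of a graph. Define

$$\sigma(k)=\sup_\eta\operatorname{Var}_\eta(k\cdot Y)^{1/2}.$$

**Theorem 3 (Matroids).** *Under Assumption 2,*

$$\mathsf t_\mu(k)\le7\sigma(k)\sqrt{\log3m},\qquad\sigma(k)\le\min\Big\{\|k\|_2,\ \tfrac12\sqrt m\operatorname{osc}(k)\Big\}.$$

*Hence $\mathsf M(\mu)\le\frac72\sqrt{m\log3m}$.*

The bound does not depend on $N$ or on the weights of the prior. For orthonormal features, that is, with one parameter per part, it allows $\varphi(z)$ to be a ball of radius $7\sqrt{\log3m}$. The standard set then has radius $2\sqrt m$.

Short edges do not make $\mathsf M(\mu)$ bounded. A single quota is enough to prevent this.

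**Example 1 (Selection with a quota).** Let $m$ be even, $N=2m$ and $|S|=m$. The outputs are the subsets of size $m$ with at most $m/2$ elements in $S$. These are the bases of a matroid: take generic vectors $v_a\in\mathbb R^m$, with those indexed by $S$ confined to a subspace of dimension $m/2$.

**Proposition 1 (Lower bound).** *For the uniform prior in Example 1 and all large even $m$, we have $\mathsf M(\mu)>\sqrt m/5$. This is witnessed by $\eta=0$ and $k=h=\mathbf 1_S$.*

When $h=k$, which is the original definition in [2], the logarithm can be removed.

**Proposition 2 (One direction).** *For every prior and all $\eta,k$,*

$$|\nabla^3A(\eta)[k,k,k]|\le44\,\sigma(k)\,\nabla^2A(\eta)[k,k].$$

The worst constant for matroids in this one-directional sense is therefore exactly of order $\sqrt m$. The results of this section are proved in Appendix B.

## 5 Optimal Constants with Stable Priors

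**Assumption 3 (Stable prior).** We have $p_\mu(w)\ne0$ whenever all the $w_a$ have positive imaginary part.

Such priors are also called strongly Rayleigh. They satisfy Assumption 2 [12].

**Example 2 (Stable models).** Assumption 3 holds in the following cases [9, 10, 19].

- The uniform prior on subsets of size $m$. This is conditional logistic regression, and $m=1$ gives softmax regression.
- The uniform prior on the undirected spanning trees of a graph.
- The prior $\mu(y)=\det K_y$ on subsets of size $m$, where $K_y$ is a principal submatrix of a matrix $K\succeq0$. Subsets of weight zero are removed from $\mathcal Y$.

Stable priors on subsets of varying size, such as determinantal point processes [20], are covered as well. Add $N$ dummy parts with zero features, and complete $y$ by a uniform choice of $N-|y|$ of them. This preserves stability [9, Thm. 4.2] and the loss.

**Theorem 4 (Edges are optimal).** *Under Assumption 3, $\mathsf t_\mu(k)=\mathsf{edge}(k)$ for all $k$, and $\mathsf M(\mu)=1$. Consequently, for all $\eta,k$,*

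$$e^{-\operatorname{osc}(k)}\nabla^2A(\eta)\preceq\nabla^2A(\eta+k)\preceq e^{\operatorname{osc}(k)}\nabla^2A(\eta).\tag{5}$$

A stable model of any size thus has the same constant as one logistic variable. The choice of prior matters. In Example 1, the prior $\mu(y)=\det(v_a:y_a=1)^2$ is stable and has the same support, so it lowers the constant from at least $\sqrt m/5$ to $1$.

Inequality (5) deteriorates everywhere as soon as one coordinate of $k$ is large. The next result confines this deterioration to the pairs of parts concerned. Define

$$D_\eta(h)=A(\eta+h)-A(\eta)-\nabla A(\eta)\cdot h,\qquad c_{ab}=-\operatorname{Cov}_\eta(Y_a,Y_b)\quad(a\ne b).$$

The weights $c_{ab}$ are nonnegative for stable priors.

**Theorem 5 (Pairwise lower bound).** *Under Assumption 3, for all $\eta,h$,*

$$D_\eta(h)\ge\frac13\sum_{a<b}c_{ab}\,\frac{(h_a-h_b)^2}{2+|h_a-h_b|}.\tag{6}$$

*Moreover, if $\operatorname{osc}(u)\le1/6$, then for every $h$,*

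$$\nabla^2A(\eta)[u,h]\le\tfrac12D_\eta(h)+12\,\nabla^2A(\eta)[u,u].\tag{7}$$

Both theorems are proved in Appendix C.

## 6 Fast Rates from a Single Output

**Assumption 4 (Well-specified fixed design).** The inputs $x_1,\dots,x_n$ are fixed, and each has at most $N$ possible parts. The outputs are independent, with laws $\mathbb P_{\eta_{x_i}(\theta^\star)}$ for some $\theta^\star\in\mathcal H$.

Let $\widehat L=\frac1n\sum_i\ell_{z_i}$, $L=\mathbb E\widehat L$, $\mathbf H=\nabla^2L(\theta^\star)$ and $\mathbf H_\lambda=\mathbf H+\lambda I$. Let $\mathcal G$ be the set of all differences $\phi_a(x_i)-\phi_b(x_i)$, which we assume are not all zero. As in [1], define

$$\mathsf{Bias}_\lambda=\lambda\|\mathbf H_\lambda^{-1/2}\theta^\star\|,\qquad\mathsf{df}_\lambda=\operatorname{Tr}(\mathbf H\mathbf H_\lambda^{-1}),$$

$$1/\mathsf r_\lambda=\max_{g\in\mathcal G}\|\mathbf H_\lambda^{-1/2}g\|,\qquad\mathsf t(v)=\max_{g\in\mathcal G}|v\cdot g|.$$

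**Theorem 6 (General bound).** *Under Assumptions 3 and 4, let $\lambda>0$ and $\delta\in(0,1/2]$. If*

$$n\ge\frac{576}{\mathsf r_\lambda^2}\log\frac{nN^2}\delta,\qquad\mathsf t(\lambda\mathbf H_\lambda^{-1}\theta^\star)\le\frac1{12},$$

*then with probability at least $1-2\delta$,*

$$L(\widehat\theta_\lambda)-L(\theta^\star)\le48\,\mathsf{Bias}_\lambda^2+300\,\frac{2\,\mathsf{df}_\lambda+\log(2/\delta)}n.$$

*Without the second condition, the same bound holds with $2\lambda\|\theta^\star\|^2$ as its first term.*

The second condition follows from $\mathsf{Bias}_\lambda\le\mathsf r_\lambda/12$. There are two gains over (3). The Dikin radius is computed from single exchanges, and a logarithm replaces $\mathsf{df}_\lambda$ in the condition on $n$.

**Corollary 2 (Rates in the number of parts).** *Under Assumptions 3 and 4, suppose that all outputs have $m$ parts and $\|\phi_a(x_i)\|\le\bar R$. Suppose that $\bar{\mathbf H}=\mathbf H/m$ satisfies the source and capacity conditions*

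$$\theta^\star=\bar{\mathbf H}^rv,\quad\|v\|\le\mathsf L,\qquad\operatorname{Tr}\big(\bar{\mathbf H}(\bar{\mathbf H}+sI)^{-1}\big)\le\mathsf Q^2s^{-1/\alpha}\quad(s>0),$$

*with $r\in(0,1/2]$ and $\alpha\ge1$. Take $\lambda=m\kappa$, where $\kappa=(nm)^{-\alpha/(1+\alpha(1+2r))}$. If $24\bar R\mathsf L\kappa^r\le1$ and $nm\kappa\ge2304\bar R^2\log(nN^2/\delta)$, then with probability at least $1-2\delta$,*

$$\frac{L(\widehat\theta_\lambda)-L(\theta^\star)}m\le(48\mathsf L^2+600\mathsf Q^2)\,(nm)^{-\frac{\alpha(1+2r)}{1+\alpha(1+2r)}}+\frac{300\log(2/\delta)}{nm}.$$

This is the least-squares rate for $nm$ independent observations. If $N$ is polynomial in $m$, both conditions hold once $nm$ is large, even with $n=1$. With the standard set $\varphi$, the same estimates would require $\kappa^r\lesssim1/m$, and hence $n\gtrsim m^3$.

The gap between Secs. 4 and 5 is also visible in the risk.

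**Proposition 3 (Log-concavity is not enough).** *In Example 1, take the uniform prior, $\mathcal H=\mathbb R$, $\phi_a=\mathbf 1\{a\in S\}$, $\theta^\star=0$, $n=1$ and $0<\lambda\le1$. For large even $m$, the two displayed conditions of Thm. 6 hold with $\delta=1/m$, and its bound is $O(\log m)$. Yet the excess risk is at least $c\sqrt m$ with probability at least $c/\sqrt m$, for a universal $c>0$.*

The results of this section are proved in Appendix D.

## 7 Sketch of the Proofs

**Log-concave priors.** The ratio $\mathbb E[\bar k\bar h^2]/\mathbb E\bar h^2$ is the mean of $\bar k$ after reweighting by $\bar h^2$. This weight may be carried by arbitrarily rare events. We dominate it by a combination of events in which a count $Y_S$ crosses its median, losing a polynomial factor in $m$. Conditioning on such an event moves $\bar k$ by only $O(\sigma(k))$, however rare the event is. Exponential moments turn the polynomial loss into $\sqrt{\log m}$.

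**Stable priors.** The odds that one part is absent form a homogeneous rational function that maps the upper half-plane to itself. Such a function is concave, a fact familiar from hyperbolic polynomials [21]. It retains these properties when its arguments and its value are inverted. The two resulting inequalities bound the second derivative of the part's marginal by its share of the variance. Summing over parts gives Thm. 4.

**From constants to rates.** We cut a perturbation into layers of unit height. The divergence $D_\eta$ is superadditive over these layers, as in discrete convex analysis [22], and this gives Thm. 5. Because (7) holds for every $h$, only the first Newton step from $\theta^\star$ needs to be small. That step is affine in the data, so its coordinates concentrate directly. We bound its norm by a truncated Gaussian integration, as in [23].

## 8 Conclusion

The self-concordance constant of a structured loss depends on both the marginal polytope and the prior. It equals $m$ for chains, matchings and directed trees, and $1$ for stable priors. For matroids, we leave open whether the factor $\sqrt{\log m}$ in Thm. 3 is needed. The constants apply to any data distribution, whereas the sample-size condition of Thm. 6 is proved only for a well-specified fixed design.

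# Organization of the Appendix

- **A. Edges of the marginal polytope** (proofs of Thm. 2 and Cor. 1)
- **B. Log-concave priors** (proofs of Thm. 3 and Props. 1 and 2)
- **C. Stable priors** (proofs of Thms. 4 and 5)
- **D. Excess risk** (proofs of Thm. 6, Cor. 2 and Prop. 3)

Replacing $\mu$ by $\mathbb P_\eta$ rescales the variables of $p_\mu$ by positive numbers. This preserves Assumptions 2 and 3. When $\eta$ is fixed, we therefore take $\eta=0$ and drop it from the notation.

## A Edges of the Marginal Polytope

**Proof of Thm. 2.** The upper bound follows from $|\bar k|\le\max_{y,y'}k\cdot(y-y')\le m\operatorname{osc}(k)$.

For the lower bound, let $\eta_0$ expose an edge $[y,y']$. Every output is a vertex, so this edge contains no other output. As $s\to\infty$, the law $\mathbb P_{s\eta_0+t(y-y')}$ converges to a law with masses $q\in(0,1)$ on $y$ and $1-q$ on $y'$. For $h=y-y'$, the ratio $\mathbb E[\bar k\bar h^2]/\mathbb E\bar h^2$ converges to $(1-2q)\,k\cdot(y-y')$. Letting $t\to-\infty$ sends $q$ to $0$, which proves the bound.

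Taking $k=y$ shows that $\mathsf M(\mu)\ge\|y-y'\|_1/2\ge1$ for every edge. ∎

**Proof of Cor. 1.** It suffices to find an edge whose endpoints share no part. Forbidding a set of parts defines a face of $\operatorname{conv}\mathcal Y$.

For sequences, allow only the parts of two constant sequences. For matchings, allow only the parts of a Hamiltonian cycle. In each case the face contains exactly two outputs, and they are disjoint.

For directed trees, let each vertex $j\ge1$ have only $j-1$ or $j+1$ as its parent, with $m+1$ identified with $0$. There are $m+1$ remaining trees: for some $l\in\{0,\dots,m\}$, exactly the vertices $j\le l$ choose $j-1$. Their indicator vectors are affinely independent, so the face is a simplex. Its vertices $l=0$ and $l=m$ are disjoint. ∎

## B Log-Concave Priors

### B.1 Preliminary results

Fix $k$ and write $\sigma=\sigma(k)$. We may assume $\sigma>0$. For any prior, Taylor's formula for $A$ gives

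$$\mathbb E_\eta\exp\big(s\,k\cdot(Y-\mathbb E_\eta Y)\big)\le e^{s^2\sigma^2/2}\qquad\text{for all }\eta,s.\tag{8}$$

We use three known consequences of Assumption 2.

**(F1)** We have $\operatorname{Cov}(Y)-\operatorname{diag}(\mathbb EY)=\nabla^2\log p_\mu(\mathbf 1)\preceq0$. Since $\sum_aY_a=m$, this gives $\operatorname{Var}(k\cdot Y)\le\sum_a(k_a-c)^2\,\mathbb EY_a$ for every real $c$. Taking $c=0$, or the midpoint of the range of $k$, proves the bounds on $\sigma(k)$ in Thm. 3.

**(F2)** Delete a uniformly chosen part of $Y$, and draw $Y'$ from $\mathbb P$ conditioned on containing the remaining parts. This reversible chain has spectral gap at least $1/m$ [11, Thm. 1.1]. Thus $\mathcal E(f)=\frac12\mathbb E(f(Y)-f(Y'))^2$ satisfies

$$\operatorname{Var}(f)/m\le\mathcal E(f)\le\operatorname{Var}(f).$$

The upper bound holds because $\mathcal E(f)$ is the expected conditional variance of $f$ given the remaining parts.

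**(F3)** For every $S$, the sequence $\mathbb P(Y_S=j)$ is log-concave and has no internal zeros. Indeed, $p_\mu$ is Lorentzian, identifying variables preserves this property, and the coefficients of a bivariate Lorentzian polynomial form such a sequence [12, Thms. 2.30 and 2.10, Example 2.26].

We also use the fact that a median lies within one standard deviation of the mean.

### B.2 Crossing events

Call $B=\{Y_S>j\}$ a *crossing event* if $j$ is an integer and $\mathbb P(Y_S\ge j)\ge1/2$.

**Lemma 1 (Conditioning on a crossing).** *Under Assumption 2, every crossing event $B$ satisfies, for $s\ge0$,*

$$\mathbb E[e^{s\bar k}\mathbf 1_B]\le8\,e^{4s\sigma+s^2\sigma^2/2}\,\mathbb P(B).$$

**Proof.** If $\mathbb P(B)\ge1/4$, this follows from (8). We may therefore assume $0<\mathbb P(B)<1/4$.

**1) Tilting.** Let $\mathbb Q_t\propto e^{tY_S}\mathbb P$. Since $\mathbb Q_t(B)\to1$ as $t\to\infty$, there is $t>0$ with $\mathbb Q_t(B)=1/4$. Write $\mathbb Q=\mathbb Q_t$. Tilting increases $Y_S$ stochastically, so $\mathbb Q(Y_S\ge j)\ge1/2$.

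The event $C=\{Y_S=j\}$ thus has probability at least $1/4$ under both laws, and the two conditional laws given $C$ coincide. By Cauchy–Schwarz, conditioning either law on $C$ moves the mean of $k\cdot Y$ by at most $2\sigma$. Hence $|\mathbb E_{\mathbb Q}\bar k|\le4\sigma$, where $\bar k$ is still centered under $\mathbb P$. By (8),

$$\mathbb E_{\mathbb Q}e^{s\bar k}\le e^{4s\sigma+s^2\sigma^2/2}.$$

**2) Domination.** Put $q_l=\mathbb Q(Y_S=l)$. By (F3), $q_{j+1}>0$ and $q_{j+1+l}/q_{j+1}\le q_{j+l}/q_j$ for all $l\ge0$. Summing over $l$ gives

$$\frac1{4q_{j+1}}\le1+\frac1{4q_j}\le2,$$

so $q_{j+1}\ge1/8$. For every $y\in B$,

$$\frac{\mathbb P(y)}{\mathbb P(B)}\le\frac{\mathbb P(y)}{\mathbb P(Y_S=j+1)}=e^{-t(y_S-j-1)}\frac{\mathbb Q(y)}{q_{j+1}}\le8\,\mathbb Q(y).$$

Combining this with step 1 proves the lemma. ∎

**Lemma 2 (Domination of a square).** *Under Assumption 2, for every $h$ there are $\tau\in\mathbb R$ and a nonnegative combination $W$ of indicators of crossing events such that*

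$$(h\cdot Y-\tau)^2\le m^3W,\qquad\mathbb EW\le2m\operatorname{Var}(h\cdot Y).$$

**Proof.** Let $X_1\ge\dots\ge X_m$ be the values of $h$ on the parts of $Y$, so that $h\cdot Y=\sum_jX_j$. Let $\tau_j$ be the smallest median of $X_j$. Then $\tau_1\ge\dots\ge\tau_m$. Set $\tau_0=+\infty$, $\tau_{m+1}=-\infty$, and

$$U_j=\min\{\max\{X_j,\tau_{j+1}\},\tau_{j-1}\}-\tau_j,\qquad W=\sum_{j=1}^mU_j^2,\qquad\tau=\sum_{j=1}^m\tau_j.$$

**1) Pointwise bound.** We have $(X_1-\tau_1)_+=(U_1)_+$, and for $j\ge2$,

$$(X_j-\tau_j)_+=(U_j)_++(X_j-\tau_{j-1})_+\le(U_j)_++(X_{j-1}-\tau_{j-1})_+.$$

Induction gives $(X_j-\tau_j)_+\le\sum_l|U_l|$. The negative part is bounded in the same way, starting from $j=m$. Therefore $(h\cdot Y-\tau)^2\le m^2(\sum_l|U_l|)^2\le m^3W$.

**2) Representation.** We have

$$U_j^2=\int_{\tau_j}^{\tau_{j-1}}2(u-\tau_j)\mathbf 1\{X_j>u\}\,du+\int_{\tau_{j+1}}^{\tau_j}2(\tau_j-u)\mathbf 1\{X_j<u\}\,du.$$

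In the first integral, put $S=\{a:h_a>u\}$. The event is $\{Y_S>j-1\}$. For $j\ge2$ we have $\mathbb P(Y_S\ge j-1)=\mathbb P(X_{j-1}>u)\ge1/2$, because $u<\tau_{j-1}$. For $j=1$ this probability is $1$.

In the second integral, put $S=\{a:h_a<u\}$. The event is $\{Y_S>m-j\}$. For $j<m$ we have $\mathbb P(Y_S\ge m-j)=\mathbb P(X_{j+1}<u)\ge1/2$, and for $j=m$ this probability is $1$. Both integrals therefore involve only crossing events.

**3) Expectation.** We have $\mathbb EU_j^2\le\mathbb E(X_j-\tau_j)^2\le2\operatorname{Var}(X_j)$. Replacing one part of $Y$ moves all the $X_j$ weakly in the same direction. The sum of their squared increments is thus at most the squared increment of their sum. By (F2),

$$\sum_j\operatorname{Var}(X_j)\le m\sum_j\mathcal E(X_j)\le m\,\mathcal E(h\cdot Y)\le m\operatorname{Var}(h\cdot Y).\qquad∎$$

### B.3 Final results

**Proof of Thm. 3.** Let $v=\mathbb E\bar h^2$. If $v=0$ there is nothing to prove. By Lemma 2,

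$$\bar h^2\le2(h\cdot Y-\tau)^2+2(\mathbb E[h\cdot Y]-\tau)^2\le2m^3(W+\mathbb EW).$$

Apply Lemma 1 to $W$ and (8) to the constant term. For $s>0$,

$$\mathbb E[\bar h^2e^{s\bar k}]\le18m^3e^{4s\sigma+s^2\sigma^2/2}\,\mathbb EW\le36m^4e^{4s\sigma+s^2\sigma^2/2}\,v.$$

Jensen's inequality for the probability measure $(\bar h^2/v)\,\mathbb P$ gives

$$\frac{\mathbb E[\bar k\bar h^2]}v\le\frac{\log(36m^4)}s+4\sigma+\frac{s\sigma^2}2.$$

The minimum over $s$ is $\sigma\big(4+\sqrt{2\log(36m^4)}\big)\le7\sigma\sqrt{\log3m}$. The same argument applies to $-k$. ∎

**Proof of Prop. 1.** Let $J=m/2-Y_S$. For $0\le j\le m/2$,

$$\frac{\mathbb P(J=j)}{\mathbb P(J=0)}=\frac{\binom m{m/2-j}^2}{\binom m{m/2}^2}=\prod_{l=1}^j\Big(1-\frac{2l-1}{m/2+l}\Big)^2.$$

This is at most $e^{-2j^2/m}$, and it equals $e^{-4j^2/m+o(1)}$ for $j=O(\sqrt m)$. By dominated convergence of Riemann sums, $\mathbb P(J=0)\asymp m^{-1/2}$, and all moments of $J/\sqrt{m/8}$ converge to those of $|G|$, where $G$ is a standard Gaussian.

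The second and third cumulants of $|G|$ are $1-2/\pi$ and $\sqrt{2/\pi}\,(4/\pi-1)$. Hence

$$\mathsf M(\mu)\ge\frac{|\mathbb E(J-\mathbb EJ)^3|}{\operatorname{Var}J}\sim\frac{\sqrt{2/\pi}\,(4/\pi-1)}{1-2/\pi}\sqrt{\frac m8}>0.21\sqrt m.\qquad∎$$

**Proof of Prop. 2.** Put $X=\bar k/\sigma$, $v=\mathbb EX^2\le1$ and $B=\{X\ge2\}$. Then $\mathbb P(B)\le v/4$ and $\mathbb E[X^3\mathbf 1_{B^c}]\le2v$.

If $\mathbb P(B)>0$, choose $t>0$ so that $\mathbb Q\propto e^{tX}\mathbb P$ gives $B$ probability $1/2$. Then $2$ is a median of $X$ under $\mathbb Q$, so $\mathbb E_{\mathbb Q}X\le3$. By (8), $\mathbb Q(X>3+u)\le e^{-u^2/2}$ for $u\ge0$. Therefore

$$\mathbb E_{\mathbb Q}X_+^3\le27+\int_0^\infty3(3+u)^2e^{-u^2/2}\,du\le83.$$

Tilting increases $X$ stochastically also conditionally on $B$, so $\mathbb E[X^3\mid B]\le\mathbb E_{\mathbb Q}[X^3\mid B]\le166$. It follows that $\mathbb EX^3\le2v+166v/4\le44v$. The same argument applies to $-X$. ∎

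## C Stable Priors

### C.1 A bound for each part

The rows of $\operatorname{Cov}(Y)$ sum to zero, because $\sum_aY_a$ is constant. Hence, at every $\eta$,

$$\nabla^2A(\eta)[u,h]=\sum_{a<b}c_{ab}(u_a-u_b)(h_a-h_b).\tag{9}$$

Write $\mathbb H$ for the open upper half-plane. Operations on vectors below are coordinatewise.

**Lemma 3 (Concavity).** *Let $F$ be a real rational function of $d$ variables, homogeneous of degree one, and analytic and positive at $\mathbf 1$. Suppose that $F$ is analytic on $\mathbb H^d$, with $\operatorname{Im}F\ge0$ there. Put $\pi_b=\partial_bF(\mathbf 1)/F(\mathbf 1)$. Then $\sum_b\pi_b=1$, and for every real $h$,*

$$\frac{d^2}{dt^2}\Big|_{t=0}\log F(e^{th})\le\sum_b\pi_b(h_b-\pi\cdot h)^2.$$

**Proof.** The first claim is Euler's identity. Let $f(t)=F(\mathbf 1+th)$ and $\Psi(\zeta)=F(\zeta\mathbf 1+h)=\zeta f(1/\zeta)$. The function $\Psi$ is analytic on $\mathbb H$ with nonnegative imaginary part. Its Nevanlinna representation gives

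$$\frac{\operatorname{Im}\Psi(\mathrm is)}s=c+\int\frac{d\nu(x)}{x^2+s^2}$$

for a nonnegative measure $\nu$. This quantity is nonincreasing in $s>0$. As $s\to\infty$, it equals $f(0)-f''(0)/(2s^2)+O(s^{-3})$. Hence $f''(0)\le0$.

By the chain rule, the derivative in the statement equals $f''(0)/f(0)+\sum_b\pi_bh_b^2-(\pi\cdot h)^2$, and the claim follows. ∎

**Lemma 4 (Second derivative of a marginal).** *Under Assumption 3, we have $c_{ab}\ge0$, and for every part $a$ and every $h$,*

$$|\nabla^3A(\eta)[\mathbf 1_a,h,h]|\le\sum_{b\ne a}c_{ab}(h_a-h_b)^2.$$

**Proof.** If $Y_a$ is constant, both sides and all the $c_{ab}$ vanish. Otherwise write $p_\mu=p_0+w_ap_1$. Here $p_0$ and $p_1$ are nonzero polynomials in the other variables, with nonnegative coefficients, homogeneous of degrees $m$ and $m-1$.

**1) Two applications of Lemma 3.** Set $w_a=\mathrm is$ and let $s\to0$, or divide by $\mathrm is$ and let $s\to\infty$. Hurwitz's theorem shows that neither $p_0$ nor $p_1$ vanishes on $\mathbb H^{N-1}$. The ratio $F=p_0/p_1$ has nonnegative imaginary part there, since otherwise $w_a=-F$ would give a zero of $p_\mu$ in $\mathbb H^N$. Thus Lemma 3 applies to $F$.

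By homogeneity, $\widetilde F(w)=1/F(1/w)$ equals $-1/F(-1/w)$. Lemma 3 therefore applies to $\widetilde F$ too, with the same vector $\pi$. Put $\chi(t)=\log F(e^{th})$, so that $\log\widetilde F(e^{th})=-\chi(-t)$. The two bounds give

$$\chi'(0)=\pi\cdot h,\qquad|\chi''(0)|\le\sum_{b\ne a}\pi_b(h_b-\pi\cdot h)^2.$$

Taking $h=\mathbf 1_b$ yields $\pi_b(1-\pi_b)\ge0$, so $\pi_b\ge0$.

**2) The marginal.** Let $q(t)=\mathbb P_{th}(Y_a=1)$, whose log-odds are $th_a-\chi(t)$. With $v=q(0)(1-q(0))$,

$$q'(0)=v(h_a-\pi\cdot h),\qquad q''(0)=v\big[(1-2q(0))(h_a-\pi\cdot h)^2-\chi''(0)\big].$$

Since $q'(0)=\operatorname{Cov}(Y_a,h\cdot Y)$, the first identity gives $c_{ab}=v\pi_b\ge0$. The second gives

$$|q''(0)|\le v\Big[(h_a-\pi\cdot h)^2+\sum_{b\ne a}\pi_b(h_b-\pi\cdot h)^2\Big]=\sum_{b\ne a}c_{ab}(h_a-h_b)^2.$$

Finally, $q''(0)=\nabla^3A(0)[\mathbf 1_a,h,h]$. ∎

### C.2 Final results

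**Proof of Thm. 4.** Suppose that $(k-k')\cdot Y$ is constant. Lemma 4 and (9) give

$$|\nabla^3A[k,h,h]|=|\nabla^3A[k',h,h]|\le\|k'\|_\infty\sum_a\sum_{b\ne a}c_{ab}(h_a-h_b)^2=2\|k'\|_\infty\nabla^2A[h,h].\tag{10}$$

Subtracting from $k$ the midpoint of its range shows that $\mathsf t_\mu(k)\le\operatorname{osc}(k)$. With Thm. 2, this gives $\mathsf M(\mu)=1$. Grönwall's lemma applied to $t\mapsto\nabla^2A(\eta+tk)[h,h]$ gives (5).

It remains to identify the seminorm. The support of a homogeneous multiaffine stable polynomial is the set of bases of a matroid [10, Thm. 7.1]. A matroid is the direct sum of its connected components, and two distinct elements of a component lie in a common circuit [24, Ch. 4]. In particular, $Y_S$ is constant for each component $S$.

Let $a\ne b$ lie in a circuit $C$, and extend $C\setminus\{b\}$ to a basis $y$. Then $y'=y-\mathbf 1_a+\mathbf 1_b$ is also a basis. Fixing all the other coordinates defines a face that contains only these two outputs, so $[y,y']$ is an edge. Hence $|k_a-k_b|\le\mathsf{edge}(k)$ within each component.

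On each component, subtract from $k$ the midpoint of its range there. The resulting $k'$ satisfies $2\|k'\|_\infty\le\mathsf{edge}(k)$, and (10) gives $\mathsf t_\mu(k)\le\mathsf{edge}(k)$. Thm. 2 gives the reverse inequality. ∎

**Proof of Thm. 5.** Adding a constant to $h$ changes neither side of (6), so assume $h\ge0$.

**1) Layers.** For integers $j\ge0$, put $h^j=\min\{(h-j)_+,1\}$ and $g^j=\min\{h,j\}$, so that $g^{j+1}=g^j+h^j$. Both vectors are nondecreasing functions of $h$. By (9) and $c_{ab}\ge0$, we have $\nabla^2A(\eta')[g^j,h^j]\ge0$ at every $\eta'$. Therefore

$$D_\eta(g^{j+1})-D_\eta(g^j)-D_\eta(h^j)=\int_0^1\!\!\int_0^1\nabla^2A(\eta+sg^j+th^j)[g^j,h^j]\,ds\,dt\ge0.$$

Summing over $j$ gives $D_\eta(h)\ge\sum_jD_\eta(h^j)$.

**2) Each layer.** Since $\operatorname{osc}(h^j)\le1$, (5) gives

$$D_\eta(h^j)\ge\int_0^1(1-t)e^{-t}dt\ \nabla^2A(\eta)[h^j,h^j]=\frac1e\sum_{a<b}c_{ab}(h^j_a-h^j_b)^2.$$

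Fix a pair and put $s=|h_a-h_b|$. The numbers $|h^j_a-h^j_b|$ sum to $s$, and at most $s+2$ of them are nonzero. By Cauchy–Schwarz, their squares sum to at least $s^2/(2+s)$. This proves (6).

**3) Duality.** For $q\in[0,1]$ and $s\ge0$, the arithmetic-geometric mean inequality gives

$$qs-\frac{s^2}{2+s}=4-2q-(1-q)(2+s)-\frac4{2+s}\le2\big(1-\sqrt{1-q}\big)^2\le2q^2.$$

Apply this with $q=6|u_a-u_b|$ and $s=|h_a-h_b|$. Multiply by $c_{ab}/6$ and sum over pairs. By (6) and (9), the result is (7). ∎

## D Excess Risk

Write $\|v\|_{\mathbf A}^2=v\cdot\mathbf Av$, $\xi=-\nabla\widehat L(\theta^\star)$ and $D(v)=L(\theta^\star+v)-L(\theta^\star)$. Under Assumption 4, $D(v)$ is the average of the divergences $D_{\eta_{x_i}(\theta^\star)}(\eta_{x_i}(v))$, and

$$\widehat L(\theta^\star+v)-\widehat L(\theta^\star)=D(v)-\xi\cdot v.\tag{11}$$

Note that $\mathsf t(v)=\max_i\operatorname{osc}(\eta_{x_i}(v))$. Independence, (5) and $\int_0^1(1-t)e^tdt\le1$ give

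$$\log\mathbb Ee^{nv\cdot\xi}=nD(v)\le n\|v\|_{\mathbf H}^2\qquad\text{whenever }\mathsf t(v)\le1.\tag{12}$$

### D.1 Concentration lemma

**Lemma 5 (The Newton step).** *Under Assumptions 3 and 4, suppose that $n\mathsf r_\lambda^2\ge576\log(nN^2/\delta)$. Put $\beta=\log(2/\delta)$ and $u_0=\mathbf H_\lambda^{-1}\xi$. With probability at least $1-2\delta$,*

$$\mathsf t(u_0)\le\frac1{12},\qquad\|u_0\|_{\mathbf H_\lambda}^2\le\frac{25}4\cdot\frac{2\,\mathsf{df}_\lambda+\beta}n.$$

**Proof. 1) Coordinates.** For $g\in\mathcal G$, put $v=\mathsf r_\lambda^2\mathbf H_\lambda^{-1}g/24$. Then $\mathsf t(v)\le1/24$ and $\|v\|_{\mathbf H}^2\le\mathsf r_\lambda^2/576$. By (12) and Markov's inequality,

$$\mathbb P(g\cdot u_0>1/12)\le\exp\big(-n\mathsf r_\lambda^2/288+n\mathsf r_\lambda^2/576\big)\le\delta/(nN^2).$$

The set $\mathcal G$ is symmetric and has at most $nN^2$ elements. The first bound thus holds with probability at least $1-\delta$.

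**2) Norm.** Work in the finite-dimensional span of the features, which contains $\xi$ and the range of $\mathbf H$. Put

$$X=\sqrt n\,\mathbf H_\lambda^{-1/2}\xi,\qquad\mathbf S=\mathbf H\mathbf H_\lambda^{-1}\preceq I,\qquad|w|_*=\frac{\mathsf t(\mathbf H_\lambda^{-1/2}w)}{\sqrt n}\le\frac{\|w\|}{\mathsf r_\lambda\sqrt n}.$$

By (12), $\mathbb E\exp(w\cdot X-\|w\|_{\mathbf S}^2)\le1$ whenever $|w|_*\le1$.

Let $G$ be an independent standard Gaussian vector, and let $B=\{|G|_*\le1/2\}$. A union bound gives $\mathbb P(B^c)\le nN^2e^{-n\mathsf r_\lambda^2/8}\le1/2$. Conditionally on $B$, the vector $G$ is symmetric and $\mathbb E[\|G\|_{\mathbf S}^2\mid B]\le2\,\mathsf{df}_\lambda$.

Set $\gamma=\sqrt{\beta/(\beta+2\,\mathsf{df}_\lambda)}\le1$ and

$$Z=\mathbb E_G\big[\mathbf 1\{|G|_*\le1\}\exp(\gamma\,G\cdot X-\gamma^2\|G\|_{\mathbf S}^2)\big].$$

Then $\mathbb EZ\le1$, so $Z\le1/\delta$ with probability at least $1-\delta$.

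Every $w$ with $\|w\|^2=\beta$ satisfies $|w|_*\le1/2$. Shift the Gaussian by $w$, restrict the integral to $B$, and apply Jensen's inequality conditionally on $B$:

$$\begin{aligned}Z&\ge\mathbb E_G\Big[\mathbf 1_B\exp\big(\gamma(w+G)\cdot X-\gamma^2\|w+G\|_{\mathbf S}^2-w\cdot G-\beta/2\big)\Big]\\&\ge\tfrac12\exp\big(\gamma\,w\cdot X-\gamma^2(\beta+2\,\mathsf{df}_\lambda)-\beta/2\big).\end{aligned}$$

On the event $Z\le1/\delta$, this gives $\gamma\,w\cdot X\le5\beta/2$ for all such $w$. Hence $\|X\|\le\frac52\sqrt{\beta+2\,\mathsf{df}_\lambda}$, which is the second bound. ∎

### D.2 Final results

**Proof of Thm. 6.** Work on the event of Lemma 5, and let $\Delta=\widehat\theta_\lambda-\theta^\star$. Comparing the objective (1) at $\widehat\theta_\lambda$ and at $\theta^\star$, and using (11), we get

$$D(\Delta)+\tfrac\lambda2\|\Delta\|^2\le(\xi-\lambda\theta^\star)\cdot\Delta.\tag{13}$$

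Put $u=u_0-\lambda\mathbf H_\lambda^{-1}\theta^\star$, so that $\mathsf t(u)\le1/6$. The right side of (13) equals $u\cdot\mathbf H\Delta+\lambda u\cdot\Delta$. Averaging (7) over the inputs bounds it by

$$\tfrac12D(\Delta)+12\|u\|_{\mathbf H}^2+\tfrac\lambda2\|u\|^2+\tfrac\lambda2\|\Delta\|^2.$$

Therefore

$$D(\Delta)\le24\|u\|_{\mathbf H_\lambda}^2\le48\,\mathsf{Bias}_\lambda^2+48\|u_0\|_{\mathbf H_\lambda}^2,$$

and Lemma 5 gives the first claim.

For the second claim, write the right side of (13) as $u_0\cdot\mathbf H\Delta+\lambda(u_0-\theta^\star)\cdot\Delta$. The same steps give

$$D(\Delta)\le24\|u_0\|_{\mathbf H}^2+\lambda\|u_0-\theta^\star\|^2\le24\|u_0\|_{\mathbf H_\lambda}^2+2\lambda\|\theta^\star\|^2.\qquad∎$$

**Proof of Cor. 2.** For $s\ge0$ and $q\in(0,1]$, we have $s^q/(s+\kappa)\le\kappa^{q-1}$. With $\lambda=m\kappa$, the spectral theorem gives

$$\mathsf{Bias}_\lambda^2\le m\mathsf L^2\kappa^{1+2r},\qquad\mathsf t(\lambda\mathbf H_\lambda^{-1}\theta^\star)\le2\bar R\mathsf L\kappa^r.$$

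Moreover, $\mathsf{df}_\lambda\le\mathsf Q^2\kappa^{-1/\alpha}$ and $\mathsf r_\lambda^{-2}\le4\bar R^2/(m\kappa)$. The conditions of Thm. 6 therefore hold. Divide its bound by $m$ and use $\kappa^{1+2r}=\kappa^{-1/\alpha}/(nm)$. ∎

**Proof of Prop. 3.** Let $J=m/2-Y_S$. The proof of Prop. 1 shows that $\mathbf H=\operatorname{Var}J\asymp m$, $\mathbb EJ\asymp\sqrt m$ and $\mathbb P(J=0)\asymp m^{-1/2}$. Here $\mathsf r_\lambda^2=\mathbf H+\lambda$, $\theta^\star=0$ and $\mathsf{df}_\lambda\le1$. This proves the assertions about Thm. 6.

Write $\mathbb P_\theta$ for the model at parameter $\theta$. On the event $J=0$, the estimator solves $\mathbb E_\theta J=\lambda\theta$, whose left side decreases in $\theta$. For $\theta=1/4$ and $m\ge4$,

$$\frac{\mathbb P_\theta(J=1)}{\mathbb P_\theta(J=0)}=e^{-1/4}\Big(\frac m{m+2}\Big)^2\ge\frac13.$$

Hence $\mathbb E_{1/4}J\ge1/4\ge\lambda/4$, and so $\widehat\theta_\lambda\ge1/4$. Since $D$ increases on $[0,\infty)$,

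$$D(\widehat\theta_\lambda)\ge D(1/4)=\log\mathbb Ee^{(\mathbb EJ-J)/4}\ge\tfrac14\mathbb EJ+\log\mathbb P(J=0)\ge c\sqrt m$$

for all large $m$. ∎
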